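# Knowledge, Blameworthiness, and Knowingly Doing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Naumov and Tao call a coalition blamable for a true statement if the coalition knew how to prevent it. They gave a strongly complete logic of this notion and distributed knowledge in strategic games with imperfect information. Their language cannot say that a coalition knew that its own actions would make the statement true. We add this "knowingly doing" modality for the coalitions in an arbitrary family $\mathcal F$.

The main result is that the extended logic has a standard axiomatization (axioms and rules of bounded size, closed under substitution) if and only if each coalition in $\mathcal F$ has at most one member or contains all agents. For such families we give a system that is strongly complete for deterministic games. With finitely many agents, it also has the finite model property and is decidable. The empty family gives back the theorem of Naumov and Tao. For the family of all coalitions, we obtain strong completeness by adding one rule with fresh variables.

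## 1. Introduction

This article concerns two ways in which knowledge bears on responsibility. An agent may have known how to prevent a harm, and she may have known that her chosen action would bring the harm about. Naumov and Tao [1] formalized the first. In their logic, $B_C\varphi$ says that $\varphi$ is true and coalition $C$ knew how to prevent it, while $K_C\varphi$ says that $C$ had distributed knowledge of $\varphi$ before any action was chosen.

To see what this leaves out, suppose that drivers $a$ and $b$ arrive at a bridge. Each knows whether her own truck is heavy, knows nothing about the other truck, and must either cross or wait. The bridge collapses exactly when two heavy trucks cross. Both trucks are heavy and both cross. Let $p$ say that the bridge collapses.

Driver $a$ knew that waiting was safe, so $B_ap$ holds. However, she did not know that her crossing would destroy the bridge. The information and the choices of the two drivers, taken together, do entail the collapse. We say that the pair *knowingly* brought about $p$ and driver $a$ did not, and we write $[a,b]p\wedge\neg[a]p$. This differs from $K_{a,b}p$, which is false because either driver could have waited. Criminal law draws a related distinction between acting knowingly and acting recklessly [2, §2.02].

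We determine how far the completeness theorem of [1] extends to this modality. Keep $K_C$ and $B_C$ for all coalitions, and add $[E]$ for the coalitions $E$ in a family $\mathcal F$. Call $\mathcal F$ *simple* if each of its members has at most one agent or is the set of all agents. The following results hold for any nonempty set of agents, finite or infinite, unless stated otherwise.

1. If $\mathcal F$ is simple, then an explicit system with only Modus Ponens and Necessitation is strongly complete for deterministic games. With finitely many agents and finitely many assumptions, finite deterministic games suffice (Theorem 1). Even for $\mathcal F=\varnothing$, this strengthens the theorem of [1].
2. If $\mathcal F$ is not simple, then no system of substitution-closed axioms and rules of bounded size is sound and complete (Theorem 2). A single modality $[a,b]$ in a game of three agents already has this effect.
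3. If $\mathcal F$ contains all coalitions, then the same axioms and one rule with fresh variables are strongly complete for deterministic games. This remains true for a larger language that describes what one coalition would know if it were told the actions of another (Theorem 3).

Section 2 discusses earlier work. Sections 3 and 4 define the languages, their semantics, and the proof systems. Section 5 collects formal derivations, and Section 6 establishes soundness. Sections 7, 8, and 9 prove the three theorems, and Section 10 concludes.

## 2. Related Literature

Naumov and Tao axiomatized coalition blameworthiness first for perfect information [3] and then for imperfect information [1]. Two of their later results are the closest to ours. In [4] they axiomatized second-order blameworthiness, where one coalition knew how another could have prevented a statement. That modality is definable in the larger language of Theorem 3. In [5, 6] they gave a complete logic of seeing-to-it and *individual* knowledge, and showed that blameworthiness is definable through seeing-to-it but not conversely. Our theorems treat coalitions and distributed knowledge.

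Knowingly doing comes from the logic of seeing-to-it (STIT); see Broersen [7] and Broersen, Herzig, and Troquard [8]. The analysis of know-how through such a modality, which underlies our Choice axiom, goes back to Herzig and Troquard [9]. Xu [10] axiomatized STIT for individual agents. Herzig and Schwarzentruber [11] proved that group STIT with at least three agents is not finitely axiomatizable, and Schwarzentruber [12] studied fragments with restricted families of coalitions.

The negative result in [11] rests on products of S5, whose modalities commute. Under imperfect information the modalities $[E]$ need not commute, and Theorem 2 may have only one of them at its disposal. We therefore give a separate argument.

Rules with fresh variables go back to Gabbay [13]. Our rule and the step-by-step construction in Section 9 adapt the *rectangular density* method of algebraic logic; see Andréka, Givant, Mikulás, Németi, and Simon [14] and Venema [15]. The additional work here is to coordinate rectangles across indistinguishable states and to handle infinite coalitions.

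## 3. Syntax and Semantics

Fix a nonempty set $\mathcal A$ of agents and an infinite set of propositional variables. Subsets of $\mathcal A$ are called coalitions.

**Definition 1.** Language $\Phi$ is given by the grammar
$$\varphi::=p\mid\neg\varphi\mid\varphi\to\varphi\mid K_C^D\varphi\mid B_C\varphi,$$
where $C$ and $D$ are coalitions. We write $K_C$ for $K_C^\varnothing$ and $[C]$ for $K_C^C$. For a family $\mathcal F$ of coalitions, $\Phi_{\mathcal F}$ is the sublanguage with modalities $K_C$ and $B_C$ for all $C$, and $[E]$ for $E\in\mathcal F$. We write $\Phi_{\rm all}$ when $\mathcal F$ contains every coalition.

Read $K_C^D\varphi$ as "$C$ would know $\varphi$ if it were told the actions of $D$". The language of [1] is $\Phi_\varnothing$. We use the usual Boolean abbreviations, the duals $\overline K_C^D=\neg K_C^D\neg$ and $\langle C\rangle=\neg[C]\neg$, and
$$H_C\varphi:=K_C(\neg\varphi\to B_C\neg\varphi).$$

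The games are those of [1].

**Definition 2.** A game $(I,\{\sim_a\}_{a\in\mathcal A},\Delta,\Omega,P,\pi)$ consists of

1. a set $I$ of initial states with equivalence relations $\sim_a$;
2. a nonempty set $\Delta$ of actions and a set $\Omega$ of outcomes;
3. a set $P\subseteq I\times\Delta^{\mathcal A}\times\Omega$ of plays, such that every pair $(\alpha,\delta)\in I\times\Delta^{\mathcal A}$ extends to a play;
4. a set $\pi(p)\subseteq P$ for each variable $p$.

It is *deterministic* if every pair $(\alpha,\delta)$ extends to exactly one play. It is *finite* if $I$, $\Delta$, and $\Omega$ are finite.

For plays $w=(\alpha,\delta,\omega)$ and $w'=(\alpha',\delta',\omega')$, write $\alpha\sim_C\alpha'$ and $w\sim_Cw'$ if $\alpha\sim_a\alpha'$ for all $a\in C$. Write $\delta=_D\delta'$ and $w\equiv_Dw'$ if $\delta$ and $\delta'$ agree on $D$. The *$C$-cell* of $w$ is
$$Z_C(w)=\{w'\in P\mid w\sim_Cw'\text{ and }w\equiv_Cw'\}.$$
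A profile $s\in\Delta^C$ *ensures* $\varphi$ at $w$ if $\varphi$ holds at each play $w'\sim_Cw$ whose action profile extends $s$.

**Definition 3.** The relation $w\Vdash\varphi$ has the classical Boolean clauses, and

1. $w\Vdash p$ if $w\in\pi(p)$;
2. $w\Vdash K_C^D\varphi$ if $w'\Vdash\varphi$ whenever $w\sim_Cw'$ and $w\equiv_Dw'$;
3. $w\Vdash B_C\varphi$ if $w\Vdash\varphi$ and some $s\in\Delta^C$ ensures $\neg\varphi$ at $w$.

A formula is *valid* if it holds at all plays of all games.

On $\Phi_\varnothing$ this is the semantics of [1]. The second-order blameworthiness of [4] is expressed by $\varphi\wedge\overline K_CK_C^D\neg\varphi$.

Already $[a]p$ is not expressible in $\Phi_\varnothing$. By induction, two plays with the same initial state and the same true variables satisfy the same formulae of $\Phi_\varnothing$. Yet the action of $a$ may guarantee $p$ in only one of them.

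**Lemma 1.** *The following are equivalent: (i) $w\Vdash H_C\varphi$; (ii) $w\Vdash\overline K_C[C]\varphi$; (iii) some $s\in\Delta^C$ ensures $\varphi$ at $w$. Hence the following formula is valid:*
$$B_C\varphi\leftrightarrow\varphi\wedge\overline K_C[C]\neg\varphi.\tag{1}$$

*Proof.* Each $s\in\Delta^C$ occurs in a play with the initial state of $w$. Thus the sets of plays that appear in the definition of "ensures" are exactly the cells $Z_C(v)$ with $v\sim_Cw$. So (ii) and (iii) are equivalent.

If (iii) holds at $w$, then it holds at all $v\sim_Cw$, which gives (i). Assume (i). If $\varphi$ holds at all $v\sim_Cw$, then every profile ensures it. Otherwise some $v\sim_Cw$ satisfies $B_C\neg\varphi$, which provides the profile. ∎

We also use ordinary Kripke *models* for $\Phi_{\rm all}$ and $\Phi$. They have an equivalence relation for each modality $K_C^D$ of the language, and they interpret $B_C$ by (1). The plays of a game form such a model. A *reduction* (a surjective bounded morphism) is a surjection between models that preserves the truth values of variables and maps each class of each relation onto a class of the corresponding relation. By induction, reductions preserve the truth values of all formulae.

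**Lemma 2.** *Every game is the image of a deterministic game under a reduction.*

*Proof.* Take as states the pairs $(\alpha,g)$ such that $(\alpha,\delta,g(\delta))\in P$ for all $\delta$. Let $\sim_a$ compare first components, and let the plays be $((\alpha,g),\delta,g(\delta))$. Forgetting $g$ in the state maps these plays onto $P$, and it preserves and reflects all relations $\sim_C$ and $\equiv_D$. Pull the valuation back along this map. ∎

## 4. Axioms

Let $\Psi$ be $\Phi$ or one of the languages $\Phi_{\mathcal F}$. The axioms of system $\mathcal L(\Psi)$ are the tautologies of $\Psi$ and those instances of the following schemes that belong to $\Psi$.

1. Truth: $K_C^D\varphi\to\varphi$ and $B_C\varphi\to\varphi$.
2. Distributivity: $K_C^D(\varphi\to\psi)\to(K_C^D\varphi\to K_C^D\psi)$.
3. Negative Introspection: $\neg K_C^D\varphi\to K_C^D\neg K_C^D\varphi$.
4. Monotonicity: $K_C^D\varphi\to K_{C'}^{D'}\varphi$ and $B_C\varphi\to B_{C'}\varphi$, for $C\subseteq C'$ and $D\subseteq D'$.
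5. None to Blame: $\neg B_\varnothing\varphi$.
6. Blamelessness of Truth: $\neg B_C\top$.
7. Joint Responsibility: $\overline K_CB_C\varphi\wedge\overline K_DB_D\psi\to(\varphi\vee\psi\to B_{C\cup D}(\varphi\vee\psi))$, for disjoint $C$ and $D$.
8. Blame for Known Cause: $K_C(\varphi\to\psi)\to(B_C\psi\to(\varphi\to B_C\varphi))$.
9. Knowledge of Fairness: $B_C\varphi\to K_C(\varphi\to B_C\varphi)$.
10. Choice: $H_C\varphi\leftrightarrow\overline K_C[C]\varphi$.
11. Splitting: $H_C\varphi\to H_C(\varphi\wedge[E]\psi)\vee H_C(\varphi\wedge\neg[E]\psi)$, for $E\subseteq C$.
12. Lifting: $H_C\varphi\to H_C[E]\varphi$, for $C\subseteq E$.
13. Availability: $\overline K_\varnothing K_\varnothing^C\varphi\to H_C\varphi$.

The rules are Modus Ponens and Necessitation for each modality $K_C^D$ of $\Psi$.

Schemes 1–9, restricted to $\Phi_\varnothing$, are the axioms of [1]. Splitting says that a choice of a coalition settles what its subcoalitions knowingly do. Lifting says that what a coalition ensures is knowingly done by each larger coalition. Availability is needed only for $\Phi$.

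System $\mathcal L^+(\Psi)$ has, in addition, the *Decomposition* rule
$$\frac{\Big(\bigwedge_{i=1}^nK_{C_i}^{D_i}p_i\ \wedge\ K_C\big(\bigwedge_{i=1}^np_i\to\varphi\big)\Big)\to\psi}{K_C^D\varphi\to\psi}.$$
Here both formulae belong to $\Psi$, the sets $D_1,\dots,D_n$ partition $D$, and $p_1,\dots,p_n$ are distinct variables that occur in neither $\varphi$ nor $\psi$. Informally, $p_i$ names the actions taken by $D_i$.

In either system, $X\vdash\varphi$ means that $\varphi$ follows from $X$ and the theorems by Modus Ponens alone. A set $X$ is consistent if $X\nvdash\bot$. The deduction and Lindenbaum lemmas hold as in propositional logic.

**Definition 4.** A *standard system* is a set of rules $\varphi_1,\dots,\varphi_n/\psi$, each of which may be applied under every substitution of formulae for variables, with a common finite bound on the total length of a rule. Axioms are rules with $n=0$. A modality counts as one symbol.

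Every finite set of substitution-closed axioms and rules is standard. So is $\mathcal L(\Psi)$, even for infinite $\mathcal A$, once the tautologies are replaced by a finite basis. Decomposition is not standard, because of its freshness condition.

## 5. Examples of Derivations

We use the following consequence of [1, Theorem 1]: *every valid formula of $\Phi_\varnothing$ is derivable from the tautologies and the instances of schemes 1–9 in $\Phi_\varnothing$ by Modus Ponens and Necessitation.*

**Lemma 3.** *The following formulae are provable in $\mathcal L(\Psi)$:*

- (H1) $H_C\top$ *and* $\neg H_C\bot$;
- (H2) $K_C(\varphi\to\psi)\to(H_C\varphi\to H_C\psi)$;
- (H3) $H_C\varphi\wedge H_D\psi\to H_{C\cup D}(\varphi\wedge\psi)$, *for disjoint $C$ and $D$*;
- (H4) $H_\varnothing\varphi\to K_\varnothing\varphi$;
- (H5) $B_C\varphi\leftrightarrow\varphi\wedge H_C\neg\varphi$.

*Proof.* If $\varphi$ and $\psi$ are variables, these formulae belong to $\Phi_\varnothing$ and are valid by Lemma 1(iii). Hence they are derivable. Substitute into the derivations. ∎

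Formula (H3) is Pauly's cooperation principle [16]. By (H5) and Choice, formula (1) is provable whenever it belongs to the language.

Write $\varphi\le\psi$ for $\vdash\varphi\to\psi$. For $\Box=K_C^D$ with dual $\Diamond$, call $\varphi$ *$\Box$-stable* if $\varphi\le\Box\varphi$. The next lemma lists standard consequences of S5 and Monotonicity, which we use without comment.

**Lemma 4.** *The $\Box$-stable formulae include all $\Box\psi$, are closed under Boolean connectives, and remain stable when $C$ and $D$ are enlarged. If $\varphi$ is $\Box$-stable, then $\Diamond\varphi\le\varphi$ and $\varphi\wedge\Diamond\psi\le\Diamond(\varphi\wedge\psi)$. A formula $\psi$ is consistent if and only if $\Diamond\psi$ is.* ∎

The rest of this section prepares for Section 9. We work in $\mathcal L^+(\Psi)$, where $\Psi$ is $\Phi_{\rm all}$ or $\Phi$. Fix a finite partition $\mathcal B$ of $\mathcal A$ into nonempty *blocks*, and consider only coalitions that are unions of blocks.

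For a block $b$, put $b^*=b$ if $\Psi=\Phi_{\rm all}$, and $b^*=\varnothing$ if $\Psi=\Phi$. In both cases,
$$\text{if }K_C^D\text{ is a modality of }\Psi\text{ and }b\subseteq D,\text{ then }b^*\subseteq C.\tag{2}$$
A *state formula* is a $K_{\mathcal A}$-stable formula. A *$b$-formula* is a $K_{b^*}^b$-stable formula. For formulae $\mu_b$ indexed by blocks, let $\mu_D=\bigwedge_{b\subseteq D}\mu_b$.

**Lemma 5.** *If each $\mu_b$ is a $b$-formula, then $\bigwedge_{b\in\mathcal B}\overline K_{b^*}\mu_b\le\overline K_{\mathcal A}\mu_{\mathcal A}$.*

*Proof.* By Choice or Availability, $\overline K_{b^*}\mu_b\le\overline K_{b^*}K^b_{b^*}\mu_b\le H_b\mu_b$. By (H3), the conjunction implies $H_{\mathcal A}\mu_{\mathcal A}$. Apply Choice and Truth. ∎

**Lemma 6.** *If $\theta\wedge K_C^D\varphi$ is consistent, then there are $b$-formulae $\nu_b$, for $b\subseteq D$, such that $\theta\wedge\nu_D\wedge K_C(\nu_D\to\varphi)$ is consistent.*

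*Proof.* The case $D=\varnothing$ is trivial. Otherwise take distinct fresh variables $p_b$ and put $\nu_b=K_{b^*}^bp_b$. The formula $\theta\wedge\nu_D\wedge K_C(p_D\to\varphi)$ is consistent, since otherwise Decomposition would prove $K_C^D\varphi\to\neg\theta$. It implies the required formula because $\nu_D\le p_D$. ∎

**Lemma 7.** *Let $\rho=\lambda\wedge\mu_{\mathcal A}$, where $\lambda$ is a state formula and each $\mu_b$ is a $b$-formula. Then $\overline K_C\rho\wedge\mu_D\le\overline K_C^D\rho$ for each modality $K_C^D$ of $\Psi$.*

*Proof.* Suppose not. By Lemma 6, there are $b$-formulae $\nu_b$ for which
$$\chi=\overline K_C\rho\wedge\mu_D\wedge\nu_D\wedge K_C(\nu_D\to\neg\rho)$$
is consistent. Let $\eta=\bigwedge_{b\subseteq D}\overline K_{b^*}(\mu_b\wedge\nu_b)$. Then $\chi\le\eta$, and $\eta$ is $K_C$-stable by (2). Thus $\chi\le\overline K_C(\rho\wedge\eta)$.

Apply Lemma 5 to $\mu_b\wedge\nu_b$ for $b\subseteq D$ and to $\mu_b$ for the other blocks. This gives
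$$\rho\wedge\eta\le\lambda\wedge\overline K_{\mathcal A}(\mu_{\mathcal A}\wedge\nu_D)\le\overline K_{\mathcal A}(\rho\wedge\nu_D)\le\overline K_C(\rho\wedge\nu_D).$$
Hence $\chi\le\overline K_C(\rho\wedge\nu_D)$, which contradicts the last conjunct of $\chi$. ∎

## 6. Soundness

Schemes 1–4, Modus Ponens, and Necessitation are sound by Definition 3. Schemes 5–9 are shown to be sound in [1, Section 6]. Their instances in the larger languages are also valid, because a variable can denote any set of plays.

**Lemma 8.** *Schemes 10–13 are valid.*

*Proof.* Choice is part of Lemma 1. If $E\subseteq C$, then each $C$-cell lies in one $E$-cell, so $[E]\psi$ has a constant truth value on it. This gives Splitting. If $C\subseteq E$, then each $C$-cell is a union of $E$-cells, which gives Lifting. Finally, $\overline K_\varnothing K_\varnothing^C\varphi$ provides a profile of $C$ that guarantees $\varphi$ in every initial state. This profile ensures $\varphi$ at every play. ∎

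**Lemma 9.** *Decomposition preserves validity.*

*Proof.* Suppose that $w\Vdash K_C^D\varphi\wedge\neg\psi$. Redefine $\pi(p_i)$ as $\{v\mid v\equiv_{D_i}w\}$. This does not affect $\varphi$ or $\psi$. Now $w$ satisfies each $K_{C_i}^{D_i}p_i$. A play $v\sim_Cw$ that satisfies all $p_i$ has $v\equiv_Dw$, and so it satisfies $\varphi$. Thus the premise of the rule fails at $w$. ∎

## 7. Completeness for Simple Families

Throughout this section, $\mathcal F$ is simple and the system is $\mathcal L(\Phi_{\mathcal F})$.

In the canonical game of [1], an action vetoes one formula. Modality $[E]$ requires control of the exact set of outcomes that an action leaves open, so our agents vote for sets of outcomes, called plans. We first show that every suitable system of plans is realized by a game. We then construct a canonical system of plans and a finite one.

Call a family $\{\sim_C\}_{C\subseteq\mathcal A}$ of equivalence relations *graded* if $\sim_\varnothing$ is total and ${\sim_D}\subseteq{\sim_C}$ whenever $C\subseteq D$. Write $[q]_C$ for the $\sim_C$-class of $q$. The next lemma is a version of the familiar passage from pseudo-models to models of distributed knowledge [17]. We use additive secret sharing in order to preserve finiteness.

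**Lemma 10.** *Let $Q$ carry a graded family. There are a set $I$ with equivalence relations $\sim_a$ and a surjection $h:I\to Q$ that maps each class of $\bigcap_{a\in C}\sim_a$ onto a $\sim_C$-class, for every $C$. If $Q$ and $\mathcal A$ are finite, then so is $I$.*

*Proof.* Add subsets of $Q$ by symmetric difference. Let $I$ consist of the pairs $(q,r)$, where $q\in Q$ and $r$ assigns a *share* $r(D,a)\subseteq Q$ to each pair with $a\in D\subseteq\mathcal A$. We require, for each nonempty $D$, that only finitely many shares $r(D,a)$ are nonempty and that they sum to $[q]_D$.

Put $(q,r)\sim_a(q',r')$ if $r(D,a)=r'(D,a)$ for all $D\ni a$. Let $h(q,r)=q$. This map is onto, since one member of $D$ may receive all of $[q]_D$.

If $(q,r)\sim_a(q',r')$ for all $a\in C$, then $[q]_C=[q']_C$. This follows by summing the shares, or from totality if $C=\varnothing$.

Conversely, let $(q,r)\in I$ and $q'\sim_Cq$. For $D\subseteq C$ we have $[q]_D=[q']_D$, and we keep the shares. For each $D\not\subseteq C$, add $[q]_D+[q']_D$ to the share of one member of $D\setminus C$. The resulting pair $(q',r')\in I$ is $\sim_a$-related to $(q,r)$ for all $a\in C$. ∎

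**Definition 5.** Let $\Sigma\subseteq\Phi_{\mathcal F}$ be closed under subformulae. A *blueprint* for $\Sigma$ consists of a nonempty set $W$ with a graded family, labels $\ell(w)\subseteq\Sigma$, and a collection of *$C$-plans* for each coalition $C$. Each $C$-plan is a nonempty subset of one $\sim_C$-class, and it is said to be *at* each point of that class. Write $S\models\psi$ if $\psi\in\ell(v)$ for all $v\in S$. We require the following.

- (P1) Given any family of pairwise disjoint coalitions $C_j\subseteq C$ and $C_j$-plans $S_j$ at $w$, some $C$-plan at $w$ is contained in every $S_j$. The family may be empty or infinite.
- (P2) The only $\varnothing$-plan is $W$.
- (P3) For $E\in\mathcal F$, the $E$-plans cover $W$. If also $E\subseteq C$, then each $C$-plan is contained in an $E$-plan.
- (P4) If $\mathcal A\in\mathcal F$, then an $\mathcal A$-plan is contained in every plan, of any coalition, that it meets.
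- (P5) On $\Sigma$, the labels respect the Boolean connectives, and:
  - $K_C\psi\in\ell(w)$ iff $[w]_C\models\psi$;
  - $B_C\psi\in\ell(w)$ iff $\psi\in\ell(w)$ and some $C$-plan at $w$ has $\psi$ in none of its labels;
  - for $E\in\mathcal F$ and each $E$-plan $S\ni w$, we have $[E]\psi\in\ell(w)$ iff $S\models\psi$.

Fix a blueprint. Let $\Delta$ consist of a blank action and all pairs $(D,S)$ such that $D\ne\varnothing$ and $S$ is a $D$-plan.

Call agent $a$ *marked* if $\{a\}\in\mathcal F$. For a marked $a$, choose an $\{a\}$-plan $M_a(d,w)$ at $w$ that depends only on the action $d$ and the class $[w]_a$. If $d=(D,S)$ with $a\in D$ and $S\subseteq[w]_a$, choose a plan containing $S$ by (P3), taking $S$ itself when $D=\{a\}$. Otherwise choose any $\{a\}$-plan at $w$, which exists by (P1).

A profile $s\in\Delta^C$ *adopts* the action $(D,S)$ at $w$ if $D\subseteq C$, $S\subseteq[w]_D$, and $s(a)=(D,S)$ for all $a\in D$. Define
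$$O(w,s)=[w]_C\ \cap\bigcap_{(D,S)\text{ adopted}}S\ \cap\bigcap_{a\in C\text{ marked}}M_a(s(a),w).$$
This set depends on $w$ only through $[w]_C$, and it can only shrink when $s$ is extended to a larger coalition.

**Lemma 11.** *Let $w\in W$ and $s\in\Delta^C$.*

1. *$O(w,s)$ contains a $C$-plan at $w$.*
2. *Each $C$-plan at $w$ equals $O(w,s')$ for some $s'\in\Delta^C$.*
3. *If $C=\{a\}\in\mathcal F$, then $O(w,s)$ is a $C$-plan.*
4. *If $v\in O(w,s)$, then $v\in O(v,\delta)$ for some $\delta\in\Delta^{\mathcal A}$ extending $s$.*

*Proof.* Distinct adopted actions have disjoint coalitions. If $(D,S)$ is adopted and $a\in D$ is marked, then $S\subseteq M_a(s(a),w)$. So item 1 follows from (P1), applied to the adopted plans and the plans $M_a(s(a),w)$ of the remaining marked members of $C$.

For item 2, given a plan $S$, let every member of $C$ play $(C,S)$. If $C=\varnothing$, use (P2). In item 3 we have $O(w,s)=M_a(s(a),w)$.

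For item 4, note that $O(v,s)=O(w,s)$. Let each marked $a\notin C$ play $(\{a\},S_a)$, where $S_a\ni v$ is given by (P3). Let the other agents outside $C$ play blank. The only new sets in the intersection are $[v]_{\mathcal A}$ and the sets $S_a$, all of which contain $v$. ∎

Let $Q$ be the set of pairs $(w,g)$, where $w\in W$ and $g$ selects a point $g(\delta)\in O(w,\delta)$ for each $\delta\in\Delta^{\mathcal A}$. These sets are nonempty by Lemma 11(1).

Put $(w,g)\sim_C(w',g')$ if $w\sim_Cw'$, with one exception. If $C=\mathcal A\in\mathcal F$, require also that $g(\delta)$ and $g'(\delta)$ lie in the same $\mathcal A$-plan for every $\delta$. In that case the $\mathcal A$-plans partition $W$, by (P3) and (P4). Thus the family on $Q$ is graded.

**Definition 6.** The *game of the blueprint* has the initial states $I$ and relations $\sim_a$ given by Lemma 10 for $Q$, the actions $\Delta$, and the outcomes $W$. Its plays are $(\alpha,\delta,g(\delta))$, where $h(\alpha)=(w,g)$. A variable is true at a play if it belongs to the label of the outcome.

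This game is deterministic. It is finite if $W$ and $\mathcal A$ are finite. For $s\in\Delta^C$, let $R(\alpha,s)$ be the set of outcomes of the plays whose state is $\sim_C$-related to $\alpha$ and whose profile extends $s$.

**Lemma 12.** *Let $h(\alpha)=(w,g)$, and let $s$ range over $\Delta^C$.*

1. *Each $R(\alpha,s)$ contains a $C$-plan at $w$, and each $C$-plan at $w$ is some $R(\alpha,s)$.*
2. *If $C\in\mathcal F$, then each $R(\alpha,s)$ is a $C$-plan.*
3. *$\bigcup_sR(\alpha,s)=[w]_C$.*

*Proof.* By Lemma 10,
$$R(\alpha,s)=\{g'(\delta)\mid(w',g')\sim_C(w,g),\ \delta\text{ extends }s\}.$$

First suppose that we are not in the exceptional case. We claim that $R(\alpha,s)=O(w,s)$. Indeed, $g'(\delta)\in O(w',\delta)\subseteq O(w',s)=O(w,s)$. Conversely, for $v\in O(w,s)$, take $\delta$ from Lemma 11(4) and a pair $(v,g')\in Q$ with $g'(\delta)=v$.

Items 1 and 2 now follow from Lemma 11 and (P2), because $\mathcal F$ is simple. For item 3, let $v\in[w]_C$. Lemma 11(4), applied to the empty coalition, gives $\delta$ with $v\in O(v,\delta)\subseteq O(w,\delta|_C)$.

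Now suppose that $C=\mathcal A\in\mathcal F$. Let $S$ be the $\mathcal A$-plan containing $g(s)$. Then $R(\alpha,s)\subseteq S$. By (P4), $S\subseteq O(w,s)$, so we may change the single value $g(s)$ to any point of $S$. Hence $R(\alpha,s)=S$. Every $\mathcal A$-plan at $w$ arises in this way by Lemma 11(2), and these plans cover $[w]_{\mathcal A}$ by (P3). ∎

**Lemma 13.** *Every point of $W$ is the outcome of a play. For each play $(\alpha,\delta,v)$ and each $\varphi\in\Sigma$, we have $(\alpha,\delta,v)\Vdash\varphi$ iff $\varphi\in\ell(v)$.*

*Proof.* The first statement is Lemma 12(3) for $C=\varnothing$. We prove the second by induction on $\varphi$, using (P5). If $h(\alpha)=(w,g)$, then $v\sim_{\mathcal A}w$, so $v$ and $w$ have the same classes and the same plans at them. The case $K_C\psi$ follows from Lemma 12(3), and the case $B_C\psi$ from Lemma 12(1). For $[E]\psi$, Lemma 12(2) shows that $R(\alpha,\delta|_E)$ is an $E$-plan, and this plan contains $v$. ∎

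**Lemma 14.** *Every maximal consistent set $X_0$ is a label in a blueprint for $\Phi_{\mathcal F}$.*

*Proof.* For maximal consistent sets, put $w\sim_Cv$ if they contain the same formulae of the form $K_C\psi$. Let $W$ be the $\sim_\varnothing$-class of $X_0$, and let $\ell(w)=w$. The family is graded by Lemma 4. The Boolean and $K_C$ clauses of (P5) are the usual properties of the canonical S5 model.

Call a set $\Gamma$ of formulae *$C$-feasible at $w$* if $H_C\gamma\in w$ for each finite conjunction $\gamma$ of its members. This depends only on $[w]_C$. By Zorn's lemma, each feasible set extends to a maximal feasible set. Define the $C$-plans at $w$ to be the sets
$$\widehat\Gamma=\{v\in W\mid\Gamma\subseteq v\},\qquad\Gamma\text{ maximal }C\text{-feasible at }w.$$
By (H1), (H2), and maximality, such a $\Gamma$ is consistent, is deductively closed, and contains every $K_C$-stable member of $w$. So every maximal consistent extension of $\Gamma$ lies in $[w]_C$. Thus $\varnothing\ne\widehat\Gamma\subseteq[w]_C$, and $\widehat\Gamma\models\psi$ iff $\psi\in\Gamma$.

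It follows that $H_C\psi\in w$ iff $S\models\psi$ for some $C$-plan $S$ at $w$. Together with (H5), this gives the $B_C$ clause of (P5).

*(P1) and (P2).* A union of $C_j$-feasible sets, for pairwise disjoint $C_j\subseteq C$, is $C$-feasible. Indeed, a finite conjunction involves finitely many $j$. Apply (H3) to these coalitions and to the remainder $D$ of $C$, using $H_D\top$. This proves (P1). Condition (P2) follows from (H4).

*The $[E]$ clause and (P3).* Let $E\in\mathcal F$ and $\Gamma_v=\{\psi\mid[E]\psi\in v\}$. By Choice, $\Gamma_v$ is $E$-feasible at $v$. Conversely, let $\Gamma$ be $E$-feasible at $w$. Then $\overline K_E[E]\gamma\in w$ for all finite conjunctions $\gamma$ from $\Gamma$. Hence
$$\{[E]\psi\mid\psi\in\Gamma\}\cup\{\chi\mid K_E\chi\in w\}$$
is consistent, and $\Gamma\subseteq\Gamma_v$ for some $v\sim_Ew$.

By S5, no set $\Gamma_v$ is properly contained in another. So the maximal $E$-feasible sets are exactly the sets $\Gamma_v$. The $E$-plans are therefore the classes of the canonical relation for $[E]$, which relates sets containing the same formulae $[E]\psi$. They cover $W$ and satisfy the last clause of (P5).

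Let $E\subseteq C$, and let $\Gamma$ be maximal $C$-feasible. If neither $[E]\psi$ nor $\neg[E]\psi$ could be added to $\Gamma$, a single conjunction $\gamma$ would witness both failures, contrary to Splitting. Thus $\Gamma$ decides every formula $[E]\psi$, and $\widehat\Gamma$ lies in one $E$-plan.

*(P4).* Let $\mathcal A\in\mathcal F$, let $\Gamma$ be maximal $C$-feasible at $w$, and let $\psi\in\Gamma$. For each finite conjunction $\gamma$ from $\Gamma$, Lifting gives $H_C[\mathcal A](\gamma\wedge\psi)\in w$. Hence $H_C(\gamma\wedge[\mathcal A]\psi)\in w$. By maximality, $[\mathcal A]\psi\in\Gamma$. So $\widehat\Gamma$ is closed under the canonical relation for $[\mathcal A]$. ∎

**Lemma 15.** *Let $\mathcal A$ be finite, and let $\Sigma\subseteq\Phi_{\mathcal F}$ be finite and closed under subformulae. For a play $w$ of a game, let $t(w)=\{\varphi\in\Sigma\mid w\Vdash\varphi\}$. Then the sets $t(w)$ are the labels of a finite blueprint for $\Sigma$.*

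*Proof.* Define
$$T(w)=\{t(v)\mid v\in Z_{\mathcal A}(w)\},\qquad T_C(w)=\{T(v)\mid v\in Z_C(w)\},$$
$$k_C(w)=\{T_C(v)\mid v\sim_Cw\}.$$
The points of the blueprint are the finitely many tuples $\hat w=(t(w),T(w),(k_C(w))_{C\subseteq\mathcal A})$, with $\ell(\hat w)=t(w)$. Put $\hat w\sim_C\hat v$ if $k_D(w)=k_D(v)$ for all $D\subseteq C$. This family is graded, and $w\sim_Cv$ implies $\hat w\sim_C\hat v$. The $C$-plans are
$$S_C(w)=\{\hat v\mid\hat v\sim_C\hat w,\ T(v)\in T_C(w)\}.$$
They have three properties.

(a) $\hat w\in S_C(w)\subseteq S_D(w)$ for $D\subseteq C$, and $S_C(v)=S_C(w)$ for $v\in Z_C(w)$. This is immediate.

(b) The $C$-plans at $\hat u$ are exactly the sets $S_C(w)$ with $w\sim_Cu$. Indeed, if $\hat v\sim_C\hat u$, then $T_C(v)\in k_C(u)$. Thus $T_C(v)=T_C(w)$, and hence $S_C(v)=S_C(w)$, for some $w\sim_Cu$.

(c) The labels occurring in $S_C(w)$ are exactly the sets $t(v)$ with $v\in Z_C(w)$. One inclusion follows from (a). For the other, $\hat v\in S_C(w)$ gives $t(v)\in T(v)=T(v')$ for some $v'\in Z_C(w)$, and $Z_{\mathcal A}(v')\subseteq Z_C(w)$.

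For (P1) at $\hat u$, use (b) to write $S_j=S_{C_j}(w_j)$ with $w_j\sim_{C_j}u$. Take a play $w$ with the initial state of $u$ in which each $C_j$ acts as in $w_j$. By (a), $S_C(w)\subseteq S_{C_j}(w)=S_j$.

Condition (P2) is clear, and (P3) follows from (a). All points of an $\mathcal A$-plan share their second and third components, and these components determine membership in every plan. This gives (P4). Finally, each class $[\hat u]_C$ is the union of the $C$-plans at $\hat u$, so (P5) follows from (b), (c), and formula (1). ∎

**Theorem 1.** *Let $\mathcal F$ be simple and $X\cup\{\varphi\}\subseteq\Phi_{\mathcal F}$. If $X\nvdash\varphi$ in $\mathcal L(\Phi_{\mathcal F})$, then some play of a deterministic game satisfies all formulae in $X$ and falsifies $\varphi$. If $\mathcal A$ and $X$ are finite, then the game can also be chosen finite.*

*Proof.* Extend $X\cup\{\neg\varphi\}$ to a maximal consistent set, and apply Lemmas 14 and 13. In the finite case, apply Lemma 15 to the resulting game and the subformulae of $X\cup\{\varphi\}$. Then apply Lemma 13 once more. ∎

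**Corollary 1.** *If $\mathcal A$ is finite and $\mathcal F$ is simple, then validity in $\Phi_{\mathcal F}$ is decidable.*

*Proof.* Lemma 15 and Definition 6 give a computable bound on the size of a refuting game. ∎

## 8. Non-Axiomatizability for Other Families

Suppose that $\mathcal F$ is not simple. Choose $E\in\mathcal F$, distinct agents $a,b\in E$, and an agent $c\notin E$. We construct a model of a game and delete one joint choice of $b$ and $c$ from it. Short formulae cannot detect the deletion, but a long one can.

Let $N\ge2$. Let $U$ be the set of triples $(i,f,z)$, where $i\in\{1,\dots,N\}$, $f$ is a permutation of $\{1,\dots,N\}$, and $z\in\{0,1\}$. For each modality of $\Phi_{\rm all}$ of the form $K_C$ or $[C]$, relate two triples if they have the same *view*, as given by the table. A dash stands for a constant view.

| $C\cap\{a,b,c\}$ | view for $K_C$ | view for $[C]$ |
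|---|---|---|
| $\varnothing$, $\{a\}$, $\{b\}$ | – | – |
| $\{c\}$ | – | $z$ |
| $\{a,b\}$ | – | $f(i)$ |
| $\{b,c\}$ | – | $(f,z)$ |
| $\{a,c\}$ | $i$ | $(i,z)$ |
| $\{a,b,c\}$ | $i$ | $(i,f,z)$ |

Let $U^-$ be the substructure obtained by deleting all triples $(i,\mathrm{id},1)$.

**Lemma 16.** *Every valid formula of $\Phi_{\rm all}$ holds throughout $U$ under every valuation.*

*Proof.* Consider a game with one outcome whose states are the pairs $(u,g)$ of a number $u\in\{1,\dots,N\}$ and a permutation $g$. Agent $a$ observes $u$, agent $c$ observes $g$, and the other agents observe nothing. An action is a permutation together with a bit. Let $y$ be the permutation chosen by $b$, and let $z$ be the bit chosen by $c$. Map each play to
$$(i,f,z)=(g(u),\,y\circ g^{-1},\,z).$$

A class of plays is obtained by fixing some of $u,g,y,z$, and possibly some action components that the map ignores. We compute its image. The bit $z$ is fixed exactly for the modalities $[C]$ with $c\in C$, and it varies independently of $(i,f)$. For $(i,f)$ there are the following cases.

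- If at most one of $u,g,y$ is fixed, then the equations $g(u)=i$ and $y=f\circ g$ can be solved for every $(i,f)$.
- If exactly $u$ and $g$ are fixed, then $i$ is fixed and $f$ is arbitrary.
- If exactly $g$ and $y$ are fixed, then $f$ is fixed and $i$ is arbitrary.
- If exactly $u$ and $y$ are fixed, then $f(i)=y(u)$. Every such pair $(i,f)$ is obtained by taking $g=f^{-1}\circ y$.
- If all three are fixed, then so is $(i,f)$.

These images agree with the table. Hence the map is a reduction once the valuation is pulled back. ∎

**Lemma 17.** *If a valid formula of $\Phi_{\rm all}$ has at most $m$ occurrences of modalities and $N>2^m$, then it holds throughout $U^-$ under every valuation.*

*Proof.* Eliminate $B$ from the formula by (1). Call a modality $[C]$ *critical* if $C\cap\{a,b,c\}=\{a,b\}$. At most $m$ distinct subformulae begin with a critical modality.

Fix a valuation on $U^-$. The truth values of these subformulae at $(i,f,z)$ depend only on the view $f(i)$. Since $N>2^m$, two different views give the same truth values. Let $\tau$ be the transposition of these two numbers.

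Define $e:U\to U^-$ by $e(i,\mathrm{id},1)=(i,\tau,1)$ and $e(x)=x$ for $x\in U^-$. Pull the valuation back along $e$. We show by induction that each subformula holds at $x$ in $U$ iff it holds at $e(x)$ in $U^-$.

For a noncritical modality, $e$ maps each class onto a class. Indeed, it fixes $U^-$ and preserves the constant view and the views $i$, $z$, and $(i,z)$. For the views $(f,z)$ and $(i,f,z)$, it maps each class bijectively to a class. The induction step follows.

Consider a critical subformula $[C]\psi$. Let $V_k\subseteq U$ be the class with view $k$, and let $x\in V_k$. Then
$$V_k\cap U^-\ \subseteq\ e(V_k)\ \subseteq\ (V_k\cup V_{\tau(k)})\cap U^-.$$
By the choice of $\tau$, in the model $U^-$ formula $\psi$ holds throughout $V_k\cap U^-$ iff it holds throughout $V_{\tau(k)}\cap U^-$. Hence $[C]\psi$ holds at $e(x)$ iff $\psi$ holds throughout $e(V_k)$. By the induction hypothesis, this is equivalent to the truth of $[C]\psi$ at $x$ in $U$.

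The statement now follows from Lemma 16, because $e$ is onto. ∎

Take distinct variables $p_k$, $q_k$, and $r$, and define the following formulae of $\Phi_{\mathcal F}$:
$$\xi_N=\bigvee_{k=1}^N(K_{\mathcal A}p_k\wedge[E]q_k),\qquad\theta_N=\big(H_{\{b,c\}}\xi_N\wedge H_{\{c\}}r\big)\to H_{\{b,c\}}(\xi_N\wedge r).$$

**Lemma 18.** *Formula $\theta_N$ is valid, but it fails in $U^-$ under some valuation.*

*Proof.* In a game, the truth of $\xi_N$ depends only on the initial state and the actions of $E$. In particular, it does not depend on the action of $c$. Take a profile of $\{b,c\}$ that ensures $\xi_N$, and replace the action of $c$ by one that ensures $r$. The new profile ensures $\xi_N\wedge r$. So $\theta_N$ is valid by Lemma 1.

In $U^-$, let $p_k$ mean $i=k$, let $q_k$ mean $f(i)=k$, and let $r$ mean $z=1$. Then $\xi_N$ means $f(i)=i$. By (1), formula $H_C\chi$ is equivalent in $U^-$ to $K_C\chi\vee\overline K_C[C]\chi$. Since each $[C]$-class lies in a $K_C$-class, this is equivalent to $\overline K_C[C]\chi$.

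The view $(\mathrm{id},0)$ witnesses $H_{\{b,c\}}\xi_N$, and the view $z=1$ witnesses $H_{\{c\}}r$. The conclusion of $\theta_N$ would require the deleted view $(\mathrm{id},1)$. ∎

The next lemma turns rules into axioms. Its proof is the projective substitution argument known from the unification theory of S5; see [18].

**Lemma 19.** *Suppose that all substitution instances of a rule $\varphi_1,\dots,\varphi_n/\psi$ in $\Phi_{\mathcal F}$ preserve validity, and that some substitution $\sigma$ makes all its premises valid. Then $K_\varnothing\varphi\to\psi$ is valid, where $\varphi=\bigwedge_i\varphi_i$.*

*Proof.* Put $\sigma'(p)=(K_\varnothing\varphi\wedge p)\vee(\neg K_\varnothing\varphi\wedge\sigma(p))$. In a game where $\varphi$ holds at every play, $\sigma'(\chi)$ is equivalent to $\chi$ for each $\chi$. In any other game it is equivalent to $\sigma(\chi)$. Hence $\sigma'(\varphi)$ is valid, and so is $\sigma'(\psi)$. Therefore $\psi$ holds throughout each game of the first kind. ∎

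**Theorem 2.** *The valid formulae of $\Phi_{\mathcal F}$ are exactly the theorems of some standard system in that language if and only if $\mathcal F$ is simple. In particular, $\Phi_{\rm all}$ has a sound and complete standard system if and only if $|\mathcal A|\le2$.*

*Proof.* For simple $\mathcal F$, use Section 6 and Theorem 1.

Let $\mathcal F$ be not simple, and suppose that such a system exists. Discard the rules that occur in no derivation. Since the theorems are exactly the valid formulae, each remaining rule satisfies the assumptions of Lemma 19. The resulting valid formulae $K_\varnothing\varphi\to\psi$ have at most $m$ occurrences of modalities, for some common $m$.

Take $N>2^m$. By Lemma 17, these formulae hold throughout $U^-$ under all valuations, and hence so do their substitution instances. The relation for $K_\varnothing$ is total on $U^-$. By induction on derivations, every theorem holds throughout $U^-$ under all valuations. This contradicts Lemma 18. ∎

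## 9. Completeness for All Coalitions

In this section $\Psi$ is $\Phi_{\rm all}$ or $\Phi$, and the system is $\mathcal L^+(\Psi)$. We first satisfy a single consistent formula and then prove compactness.

Fix a consistent formula $\varphi_0$. Choose a finite partition $\mathcal B$ of $\mathcal A$ such that every coalition in $\varphi_0$ is a union of blocks. Let $\Psi_0\subseteq\Psi$ be the countable sublanguage that uses only unions of blocks and a countably infinite set of variables including those of $\varphi_0$. Until Lemma 23 is proved, all formulae belong to $\Psi_0$. We use the notation of Section 5.

**Definition 7.** A *network* is a finite tree whose edges are labeled by unions of blocks. Write $t\sim_Cu$ if each label on the path between nodes $t$ and $u$ contains $C$. Each node $t$ carries a state formula $\lambda(t)$ and, for all $b\in\mathcal B$ and $d\in\mathbb N$, a $b$-formula $\mu(t,b,d)$. We require the following.

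- (N1) Each $\lambda(t)$ is consistent, and all but finitely many $\mu(t,b,d)$ are $\top$.
- (N2) If $t\sim_{b^*}u$, then $\mu(t,b,d)=\mu(u,b,d)$.
- (N3) If an edge labeled $C$ joins $t$ and $u$, in either order, then $\lambda(t)\le\overline K_C\lambda(u)$.
- (N4) $\lambda(t)\le\overline K_{b^*}\mu(t,b,d)$.

An *extension* of a network is a network obtained by enlarging the tree and replacing old formulae by formulae that provably imply them.

By induction along a path, the inequality in (N3) holds whenever $t\sim_Cu$. For a *block profile* $e\in\mathbb N^{\mathcal B}$, let
$$\rho(t,e)=\lambda(t)\wedge\bigwedge_{b\in\mathcal B}\mu(t,b,e(b)).$$
This formula is $[\mathcal A]$-stable. Write $e=_De'$ if $e$ and $e'$ agree on the blocks contained in $D$.

**Lemma 20.** *Each $\rho(t,e)$ is consistent. If $K_C^D$ is a modality of $\Psi_0$, $t\sim_Cu$, and $e=_De'$, then $\rho(t,e)\le\overline K_C^D\rho(u,e')$.*

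*Proof.* By (N4) and Lemma 5, $\lambda(t)\le\overline K_{\mathcal A}\rho(t,e)$, which gives consistency. The same inequality for $u$ gives $\rho(t,e)\le\overline K_C\lambda(u)\le\overline K_C\rho(u,e')$. By (2) and (N2), $\mu(t,b,e(b))=\mu(u,b,e'(b))$ for all $b\subseteq D$. Apply Lemma 7. ∎

**Lemma 21.** *If $\theta$ is $[\mathcal A]$-stable and $\rho(t,e)\wedge\theta$ is consistent, then $\rho'(t,e)\le\theta$ in some extension.*

*Proof.* Apply Lemma 6 to $\rho(t,e)\wedge[\mathcal A]\theta$. We obtain $b$-formulae $\nu_b$ for which
$$\sigma=\rho(t,e)\wedge\nu_{\mathcal A}\wedge K_{\mathcal A}(\nu_{\mathcal A}\to\theta)$$
is consistent. Put $\lambda'(t)=\overline K_{\mathcal A}\sigma$. This formula implies $\lambda(t)$ and $K_{\mathcal A}(\nu_{\mathcal A}\to\theta)$, because both are state formulae implied by $\sigma$.

Root the tree at $t$ and proceed away from the root. For a child $v$ of $u$ along an edge labeled $C$, put
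$$\lambda'(v)=\lambda(v)\wedge\overline K_C\lambda'(u).$$
Then $\lambda'(v)\le\overline K_C\lambda'(u)$, and
$$\lambda'(u)\le\overline K_C\lambda(v)\wedge\overline K_C\lambda'(u)\le\overline K_C\lambda'(v).$$
This proves (N3), and it shows inductively that each $\lambda'(v)$ is consistent.

For each block $b$ and each $u\sim_{b^*}t$, put $\mu'(u,b,e(b))=\mu(t,b,e(b))\wedge\nu_b$. Leave the other formulae $\mu$ unchanged. Conditions (N1) and (N2) hold. Condition (N4) is inherited for the unchanged formulae. For the changed ones,
$$\lambda'(u)\le\overline K_{b^*}\lambda'(t)\le\overline K_{b^*}\sigma\le\overline K_{b^*}\mu'(u,b,e(b)).$$
Finally, $\rho'(t,e)\le\nu_{\mathcal A}\wedge K_{\mathcal A}(\nu_{\mathcal A}\to\theta)\le\theta$. ∎

**Lemma 22.** *If $\rho(t,e)\le\overline K_C^D\psi$, then some extension has a node $u\sim_Ct$ and a block profile $e'=_De$ with $\rho'(u,e')\le\langle\mathcal A\rangle\psi$.*

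*Proof.* Attach a new leaf $u$ to $t$ by an edge labeled $C$, and put $\lambda(u)=\overline K_C\lambda(t)$. Let $\mu(u,b,d)$ be $\mu(t,b,d)$ if $b^*\subseteq C$, and $\top$ otherwise. Conditions (N1)–(N3) are immediate. For (N4), if $b^*\subseteq C$, then
$$\lambda(u)\le\overline K_C\overline K_{b^*}\mu(t,b,d)\le\overline K_{b^*}\mu(t,b,d).$$

By (N1), choose $e'=_De$ such that $\mu(u,b,e'(b))=\top$ for all blocks outside $D$. By (2), formula $\rho(u,e')$ is equivalent to
$$\chi=\overline K_C\lambda(t)\wedge\bigwedge_{b\subseteq D}\mu(t,b,e(b)),$$
and $\chi$ is $K_C^D$-stable. Hence $\rho(t,e)\le\chi\wedge\overline K_C^D\psi\le\overline K_C^D(\chi\wedge\psi)$. So $\rho(u,e')\wedge\psi$ is consistent. Apply Lemma 21 to $u$, $e'$, and $\langle\mathcal A\rangle\psi$. ∎

**Lemma 23.** *Formula $\varphi_0$ holds at a play of some game.*

*Proof.* Start with one node $t_0$, all of whose formulae are $\top$. By Lemma 21, arrange that $\rho(t_0,e_0)\le\langle\mathcal A\rangle\varphi_0$ for some $e_0$.

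Build a sequence of extensions in which each triple $(t,e,K_C^D\psi)$ is eventually treated. This is possible because each network has only countably many such triples. A triple is treated as follows.

- (A) If $\rho(t,e)\wedge K_C^D\psi$ is consistent, use Lemma 21 to obtain $\rho(t,e)\le K_C^D\psi$.
- (B) Otherwise $\rho(t,e)\le\overline K_C^D\neg\psi$. Use Lemma 22 to obtain $u\sim_Ct$ and $e'=_De$ with $\rho(u,e')\le\langle\mathcal A\rangle\neg\psi$.

Let $\Gamma(t,e)$ be the set of all values of $\rho(t,e)$ along the sequence. They form a decreasing chain of consistent $[\mathcal A]$-stable formulae. Thus $\Gamma(t,e)$ is consistent, and by Lemma 4,
$$\text{if }\Gamma(t,e)\vdash\langle\mathcal A\rangle\chi,\text{ then }\Gamma(t,e)\cup\{\chi\}\text{ is consistent.}\tag{3}$$

The initial states of the game are the nodes of the union of the trees, with the relations $\sim_{\{a\}}$ of Definition 7. The set of actions is $\mathbb N$. Choose an agent $a_b$ in each block $b$, and put $e_\delta(b)=\delta(a_b)$. The plays are the triples $(t,\delta,Y)$ in which $Y$ is a maximal consistent subset of $\Psi_0$ containing $\Gamma(t,e_\delta)$. A variable is true at such a play if it belongs to $Y$.

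We prove by induction that $(t,\delta,Y)\Vdash\chi$ iff $\chi\in Y$. The atomic and Boolean cases are clear. Let $\chi=K_C^D\psi$, and consider how $(t,e_\delta,\chi)$ was treated.

In case (A), $\chi\in Y$. Let $(u,\delta',Y')$ be a play with $u\sim_Ct$ and $\delta'=_D\delta$. At a sufficiently late stage, Lemma 20 gives
$$\rho(u,e_{\delta'})\le\overline K_C^D\rho(t,e_\delta)\le\overline K_C^DK_C^D\psi\le\psi.$$
Hence $\psi\in Y'$. By the induction hypothesis, $\chi$ holds at $(t,\delta,Y)$.

In case (B), $\chi\notin Y$. Choose $\delta'=_D\delta$ with $e_{\delta'}=e'$. By (3), there is a play $(u,\delta',Y')$ with $\neg\psi\in Y'$. By the induction hypothesis, $\chi$ fails at $(t,\delta,Y)$.

For $\chi=B_C\psi$, the cases already considered extend the claim from $\psi$ to $\psi\wedge\overline K_C[C]\neg\psi$. This suffices, because (1) is both provable and valid.

Finally, (3) gives a play with state $t_0$ whose outcome contains $\varphi_0$. ∎

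When $\mathcal A$ is infinite, compactness does not follow directly from first-order compactness, since a game must contain every profile in $\Delta^{\mathcal A}$. We use the fact that, for every infinite cardinal $\kappa$, each first-order structure has a $\kappa$-saturated elementary extension [19, Chapter 5]. In such an extension, every finitely satisfiable set of formulae with one free variable and fewer than $\kappa$ parameters is realized.

**Lemma 24.** *If each finite subset of $X\subseteq\Phi$ holds at a play of some game, then so does $X$.*

*Proof.* Regard the plays of a game as a first-order structure with relations $\sim_C$ and $\equiv_D$ and a unary predicate for each variable. Eliminate $B$ by (1), and translate $K_C^D$ as a universal quantifier over ${\sim_C}\cap{\equiv_D}$. All these structures have the following properties, which are expressed by sets of first-order sentences.

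(a) Both families of relations are graded, and ${\equiv_{C\cup D}}={\equiv_C}\cap{\equiv_D}$.

(b) Let $w$ be a point, and let $(w_j,D_j)$ be finitely many pairs with $w_j\equiv_{D_j\cap D_k}w_k$ for all $j,k$. Then some $v\sim_{\mathcal A}w$ satisfies $v\equiv_{D_j}w_j$ for all $j$.

By first-order compactness, some structure $W$ with these properties has a point $w_0$ that satisfies the translation of $X$. Take $W$ to be $\kappa$-saturated for an infinite $\kappa>2^{|\mathcal A|}$. Then (b) holds for arbitrary families. Indeed, two pairs with the same coalition impose the same condition on $v$, so at most $2^{|\mathcal A|}$ pairs are needed.

We construct a function $f:W^{\mathcal A}\to W$ such that
$$\delta=_D\delta'\quad\text{implies}\quad f(\delta)\equiv_Df(\delta').\tag{4}$$
Begin by sending the constant profile with value $v$ to $v$. This satisfies (4), since distinct constant profiles agree nowhere. By Zorn's lemma, take a maximal partial extension $f$ that satisfies (4).

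Suppose that some $\delta$ is outside its domain. For $\varepsilon$ in the domain, let $D_\varepsilon=\{a\mid\varepsilon(a)=\delta(a)\}$. By (4), the pairs $(f(\varepsilon),D_\varepsilon)$ satisfy the assumption of (b). The point supplied by (b) can serve as $f(\delta)$, contrary to maximality. Hence $f$ is total.

Apply Lemma 10 to $W$ and $\{\sim_C\}$ to obtain $h:I\to W$. Define a game with $\Delta=\Omega=W$ and
$$P=\{(\alpha,\delta,v)\mid v\sim_{\mathcal A}h(\alpha),\ v\equiv_{\mathcal A}f(\delta)\}.$$
Each pair $(\alpha,\delta)$ extends to a play by (b). Evaluate the variables at the outcome. We claim that taking the outcome is a reduction onto $W$.

The map is onto, because $h$ is onto and $f$ takes the value $v$ on the constant profile $v$. By Lemma 10 and (4), it preserves the relations $\sim_C$ and $\equiv_D$.

Conversely, let $(\alpha,\delta,v)\in P$, and suppose that $v'\sim_Cv$ and $v'\equiv_Dv$. By Lemma 10, choose $\alpha'\sim_C\alpha$ with $h(\alpha')=v'$. Let $\delta'$ agree with $\delta$ on $D$ and take the value $v'$ elsewhere. By (4),
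$$f(\delta')\equiv_Df(\delta)\equiv_Dv'\qquad\text{and}\qquad f(\delta')\equiv_{\mathcal A\setminus D}v'.$$
By (a), $f(\delta')\equiv_{\mathcal A}v'$, so $(\alpha',\delta',v')\in P$. This proves the claim. Any play with outcome $w_0$ satisfies $X$. ∎

**Theorem 3.** *Let $\Psi$ be $\Phi_{\rm all}$ or $\Phi$, and let $X\cup\{\varphi\}\subseteq\Psi$. If $X\nvdash\varphi$ in $\mathcal L^+(\Psi)$, then some play of a deterministic game satisfies all formulae in $X$ and falsifies $\varphi$.*

*Proof.* The conjunction of each finite subset of $X\cup\{\neg\varphi\}$ is consistent, so it is satisfiable by Lemma 23. Apply Lemma 24 and then Lemma 2. ∎

## 10. Conclusion

The completeness theorem of Naumov and Tao extends, with the same kind of inference rules, to knowingly doing by individual agents and by the grand coalition. Adding the modality for any other nonempty coalition rules out every standard axiomatization. One rule with fresh variables gives a strongly complete system for all coalitions at once. We have not addressed decidability for non-simple families or the exact complexity for simple ones.

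## References

[1] P. Naumov, J. Tao, Knowledge and blameworthiness, arXiv:1811.02446. Journal version: An epistemic logic of blameworthiness, Artificial Intelligence 283 (2020) 103269. Section and theorem numbers refer to the arXiv version.

[2] American Law Institute, Model Penal Code, 1962.

[3] P. Naumov, J. Tao, Blameworthiness in strategic games, in: Proceedings of AAAI, 2019.

[4] P. Naumov, J. Tao, Duty to warn in strategic games, in: Proceedings of AAMAS, 2020; arXiv:1912.02759.

[5] P. Naumov, J. Tao, Two forms of responsibility in strategic games, in: Proceedings of IJCAI, 2021, pp. 1989–1995.

[6] P. Naumov, J. Tao, Counterfactual and seeing-to-it responsibilities in strategic games, Annals of Pure and Applied Logic 174 (10) (2023) 103353.

[7] J. Broersen, A logical analysis of the interaction between 'obligation-to-do' and 'knowingly doing', in: Deontic Logic in Computer Science, Springer, 2008, pp. 140–154.

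[8] J. Broersen, A. Herzig, N. Troquard, What groups do, can do, and know they can do: an analysis in normal modal logics, Journal of Applied Non-Classical Logics 19 (3) (2009) 261–289.

[9] A. Herzig, N. Troquard, Knowing how to play: uniform choices in logics of agency, in: Proceedings of AAMAS, 2006.

[10] M. Xu, Axioms for deliberative stit, Journal of Philosophical Logic 27 (5) (1998) 505–552.

[11] A. Herzig, F. Schwarzentruber, Properties of logics of individual and group agency, in: Advances in Modal Logic, Vol. 7, 2008.

[12] F. Schwarzentruber, Complexity results of STIT fragments, Studia Logica 100 (2012).

[13] D. M. Gabbay, An irreflexivity lemma with applications to axiomatizations of conditions on tense frames, in: Aspects of Philosophical Logic, Reidel, 1981.

[14] H. Andréka, S. Givant, S. Mikulás, I. Németi, A. Simon, Notions of density that imply representability in algebraic logic, Annals of Pure and Applied Logic 91 (1998) 93–190.

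[15] Y. Venema, Rectangular games, Journal of Symbolic Logic 63 (1998) 1549–1564.

[16] M. Pauly, A modal logic for coalitional power in games, Journal of Logic and Computation 12 (1) (2002) 149–166.

[17] R. Fagin, J. Y. Halpern, M. Y. Vardi, What can machines know? On the properties of knowledge in distributed systems, Journal of the ACM 39 (2) (1992) 328–376.

[18] W. Dzik, Unitary unification of S5 modal logic and its extensions, Bulletin of the Section of Logic 32 (2003).

[19] C. C. Chang, H. J. Keisler, Model Theory, 3rd Edition, North-Holland, 1990.
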